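# A Corner-Tracking Method and a Dichotomy for Risk-sensitive Online Portfolio Selection in Markets with Martingale Return Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for risk-sensitive online portfolio selection usually require the market, or its optimal portfolio, to move slowly. Change caused by news need not be slow, but it is unanticipated. We therefore study markets in which the law of the bounded returns of $M$ assets is a martingale with steps of any size. The investor sees one return vector per round and is compared with the best portfolio of every round. For each continuous, nonconstant, law-invariant risk objective and each sufficiently small fixed accuracy, we determine how the number of rounds needed grows with $M$. It is $\Theta(\ln M)$ if a lottery among portfolios can never beat the best portfolio, and $\Theta(M\ln M)$ otherwise. The first class contains CVaR and all continuous law-invariant convex risk measures. The second contains CVaR with a positive fraction of its extreme tail removed. We also give explicit bounds for Lipschitz risk-averse objectives, and show that a bound logarithmic in $M$ must, in the worst case, be exponential in a power of the inverse accuracy.

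## 1 Introduction

A risk-sensitive investor wants to hold, in each trading round, the portfolio whose risk is lowest in that round. Liang et al. [2021] posed this problem for conditional value at risk (CVaR) and identified news as a cause of market change. Their regret bound depends on the path lengths of the optimal portfolio and of an auxiliary threshold, and these can be linear in the horizon.

Path lengths do not use the defining property of news: its effect cannot be foreseen. We take this property as the model and require that tomorrow's return law, averaged over tomorrow's news, equals today's. We ask for which risk objectives an investor who sees only returns can keep up with one who understands all news at once.

A small example shows the difficulty. Each day is calm or stormy with equal probability. Stock 1 loses $0.4$ or $0.6$ on these days, and stock 2 loses $0$ or $0.8$. The objective is the convex risk measure $\max\{\mathbb E X,\mathrm{CVaR}_{1/2}(X)-0.25\}$. The stocks have risks $0.5$ and $0.55$, and their equal mix has the optimal risk $0.45$.

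Now add an undecided firm, which follows one of the stocks at random each day until an announcement fixes its type. This firm is also optimal, yet *either* announcement makes it worse. With many such firms, some optimal portfolio can be spoiled in every round. The equal mix of the two stocks is never affected.

The example points to three challenges.

- **(CH1)** The law can change by a constant in every round, so a window of data does not reveal the current risk of every portfolio.
- **(CH2)** Two portfolios can be equally good today although only one survives the next piece of news.
- **(CH3)** The portfolios that survive may each be far from optimal.

We address them with **CORT** (**COR**ner **T**racking), which has three modules. The *tracking module* estimates the convex hull of the attainable loss laws, which is stable even when individual portfolios are not (CH1). The *corner module* holds portfolios whose current laws are close to prescribed corners of this hull (CH2). The *allocation module* combines these portfolios (CH3).

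Our contributions, all for bounded returns with martingale laws, are as follows.

1. We classify all continuous, nonconstant, law-invariant objectives. At a small fixed accuracy, tracking takes either $\Theta(\ln M)$ or $\Theta(M\ln M)$ rounds, and a one-period condition decides which (Theorem 4.1).
2. We give explicit bounds for Lipschitz risk-averse objectives, and polynomial bounds for monotone Lipschitz functions of a fixed number of CVaRs (Theorem 4.2). These bounds also allow anticipated drift.
3. We prove that no bound logarithmic in $M$ and polynomial in the inverse accuracy holds uniformly over 2-Lipschitz coherent risk measures (Theorem 5.2).

## 2 Related Work

Work on online CVaR falls into three groups. The first applies convex optimization to the formula of Rockafellar and Uryasev [2000], in stationary environments [Cardoso and Xu, 2019] or with path-length bounds [Liang et al., 2021] in the style of Zhang et al. [2018]. The second assumes a variation budget and draws several samples per round [Wang et al., 2024; 2025]. The third controls the empirical CVaR of the whole loss sequence [Chen et al., 2026]. None of these guarantees gives vanishing per-round regret when paths and variations are linear in the horizon. Approachability [Blackwell, 1956] handles nonlinear objectives, but it controls a time average of payoff vectors, whereas we need the vector of each round.

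General methods for non-stationary learning likewise pay for the size of the changes [Besbes et al., 2015; Mazzetto and Upfal, 2023]. Random distribution shifts are studied by Bansak et al. [2023]. Our market model is the conditionally identically distributed model of Berti et al. [2004], and its motivation follows Samuelson [1965].

The condition in our dichotomy comes from Delage et al. [2019], who call a static problem *randomization-proof* when random decisions cannot reduce its risk. They identify mixture quasi-concavity and convexity as sufficient conditions. To our knowledge, its connection with tracking is new.

We borrow several tools: restarting [Besbes et al., 2015], Maurey's sampling argument [Pisier, 1981], and the entropy bound for martingales of probabilities [Neyman, 2013]. Lemma 3.2 is a quantitative form of the farthest-point proof of the theorem of Straszewicz [1935]. Links between such points and martingales are classical in Banach space theory [Pisier, 2016]. The dyadic construction in Theorem 5.2 resembles the tree-based lower bounds for selective prediction [Qiao and Valiant, 2019].

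## 3 Methodology

This section gives the model, an overview of CORT, and its three modules.

### 3.1 Problem Settings and Preliminaries

There are $M\ge2$ assets and $T$ rounds. After rescaling, the vector of losses (negative returns) in round $t$ is $x_t\in[0,1]^M$. Portfolios lie in the simplex $\mathcal W$.

The filtration $\mathcal F_t$ describes what the market knows when round $t$ opens, including all news and $x_1,\dots,x_{t-1}$. Let $\mu_t$ be the law of $x_t$ given $\mathcal F_t$, and let $\mu_t^w$ be the law of $w^\top x$ for $x\sim\mu_t$. The investor chooses $w_t$ from $x_1,\dots,x_{t-1}$ and private coins that are independent of the market.

We write $|\cdot|$ for the Euclidean norm, $\|\mu-\nu\|=\sup_S|\mu(S)-\nu(S)|$, and $W_1$ for the Wasserstein distance. On $[0,1]$ we have $W_1\le\|\cdot\|$. For probability vectors with $D$ entries, $\|u-v\|\le\frac12\sqrt D\,|u-v|$. The letters $C,c$ denote positive absolute constants.

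**Definition 3.1 (News-driven market).** Let $\Delta_t=\|\mathbb E[\mu_{t+1}\mid\mathcal F_t]-\mu_t\|$. The *anticipated drift* is $A=\sum_{t<T}\mathbb E\Delta_t$. The market is *news-driven* if $A=0$, that is, if $(\mu_t)$ is a martingale.

An *objective* $\rho$ maps laws on $[0,1]$ to real numbers and is continuous in $W_1$. We write $\rho(X)$ for its value at the law of $X$, and scale $\rho$ so that its range has length at most 1. By compactness there is a concave nondecreasing function $\omega$ with $\omega(0+)=0$ and $|\rho(\nu)-\rho(\nu')|\le\omega(W_1(\nu,\nu'))$. The basic example is
$$\mathrm{CVaR}_\alpha(X)=\min_{z\in[0,1]}\ z+\alpha^{-1}\mathbb E[X-z]_+ .\tag{1}$$

**Definition 3.2 (Regret and burn-in).** The dynamic regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big[\rho(\mu_t^{w_t})-\min_{w\in\mathcal W}\rho(\mu_t^w)\Big].$$
The *burn-in* $T_\rho(\varepsilon,M)$ is the least $T_0$ such that, for every $T\ge T_0$, some method has $R_T\le\varepsilon T$ in all news-driven markets with $M$ assets.

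For CVaR, $R_T$ is the expectation of the regret in [Liang et al., 2021].

**Definition 3.3 (Randomization-proof objective).** An objective $\rho$ is *randomization-proof* if, for every $k$, every random vector $\xi\in[0,1]^k$ and every independent random index $\iota$,
$$\min_{p\ge0,\ p^\top\mathbf 1=1}\rho(p^\top\xi)\le\rho(\xi_\iota).$$
It is *risk-averse* if $\rho(\mathbb E[X\mid Y])\le\rho(X)$ for all $X,Y$.

Risk-averse objectives are randomization-proof, because $\mathbb E[\xi_\iota\mid\xi]$ is the loss of a portfolio.

### 3.2 Overview of CORT

CORT uses a finite set $\mathcal A$ of actions and a measurable feature map $\phi:\mathcal A\times[0,1]^M\to\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^D$. In the main application, an action is a tuple of portfolios and its expected feature is their discretized joint loss law.

Time is divided into blocks of $n$ rounds, and the first block is played arbitrarily. For $t>n$, define
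$$v_t(a)=\int\phi(a,x)\,\mu_t(dx),\qquad \hat v_t(a)=\frac1n\sum_{s\in\text{previous block}}\phi(a,x_s).$$
Let $K_t$ and $\hat K_t$ be the convex hulls of $\{v_t(a)\}$ and $\{\hat v_t(a)\}$. We also use $v_t$ and $K_t$ for $t\le n$.

In each round, CORT takes four steps:

1. It forms $\hat K_t$.
2. It chooses corners of $\hat K_t$ and allocation weights.
3. It draws an action from the tracker of each chosen corner.
4. It holds the weighted average of the portfolios drawn.

All ties are broken measurably.

### 3.3 Tracking Module

For $g\in\mathbb B$, put $h_t(g)=\min_{v\in K_t}\langle g,v\rangle$ and $\hat h_t(g)=\min_{v\in\hat K_t}\langle g,v\rangle$. Let $\Lambda=\ln(2|\mathcal A|)$. The *tracker* of $g$ runs exponential weights on the losses $\langle g,\phi(a,x_t)\rangle$, with rate $\sqrt{2\Lambda/n}$, and restarts in every block. Let $p_t^g$ be its distribution and
$$r_t(g)=\mathbb E_{a\sim p_t^g}\langle g,v_t(a)\rangle-h_t(g)\ge0 .$$

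**Lemma 3.1.** *Let $\theta\in(0,1]$, $n=\lceil\Lambda/\theta^2\rceil$ and $T\ge(1+A)\Lambda/\theta^4$. For every fixed $g\in\mathbb B$,*
$$\sum_{t>n}\mathbb E\big[r_t(g)+|\hat h_t(g)-h_t(g)|\big]\le50\,\theta T .$$

*Proof.* We drop $g$ from the notation. The parameters satisfy $\sqrt{\Lambda/n}\le\theta$ and $n(1+A)\le3\theta^2T$.

Write $h_{t+1}-h_t=b_t-d_t$, where $d_t=h_t-\mathbb E[h_{t+1}\mid\mathcal F_t]$ and $b_t$ is a martingale difference. The minimizing action of round $t$ remains available in round $t+1$, so $d_t\ge-2\Delta_t$. Also $|h_t|\le1$, so $\sum_t\mathbb E d_t\le2$. Since $\mathbb E b_t^2\le\mathbb E(h_{t+1}-h_t)^2=\mathbb E[h_{t+1}^2-h_t^2+2h_td_t]$, we get
$$\sum_t\mathbb E|d_t|\le2+4A,\qquad\sum_t\mathbb E b_t^2\le5+8A.\tag{2}$$

For a block $I$ with first round $s$, let $a_I$ attain $h_s$, and put $G_I=\sum_{t\in I}[\langle g,v_t(a_I)\rangle-h_t]$. The term with index $t$ has expectation at most $\sum_{s\le j<t}\mathbb E[2\Delta_j+d_j]$. These summands are nonnegative, so
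$$\sum_I\mathbb E G_I\le2n(1+A)\le6\theta^2T.\tag{3}$$
For losses in $[-1,1]$, exponential weights has regret at most $\sqrt{2n\Lambda}$ per block [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Comparing with $a_I$ and taking expectations gives
$$\sum_{t>n}\mathbb E r_t\le(\sqrt2\,\theta+6\theta^2)T.$$

Now let $I$ be the block preceding round $t$. The Hoeffding–Azuma maximal inequality gives
$$\mathbb E\max_a\Big|\Big\langle g,\hat v_t(a)-\frac1n\sum_{s\in I}v_s(a)\Big\rangle\Big|\le\sqrt{2\Lambda/n}.$$
Moreover, $0\le\min_a\sum_{s\in I}\langle g,v_s(a)\rangle-\sum_{s\in I}h_s\le G_I$. Hence
$$\mathbb E|\hat h_t-h_t|\le\sqrt2\,\theta+\frac{\mathbb E G_I}{n}+\max_{s\in I}\mathbb E|h_s-h_t| .$$
The last term is at most $\sum_j\mathbb E|d_j|+(\sum_j\mathbb E b_j^2)^{1/2}$, with $j$ ranging over rounds in $[t-2n,t)$. By (2) and Cauchy–Schwarz, its sum over $t$ is at most $(24\theta^2+7\theta)T$. Adding the bounds, with (3), completes the proof. ∎

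The lemma does not say that $\hat v_t(a)$ is close to $v_t(a)$ for all $a$. Only the two hulls are close.

### 3.4 Corner Module

A point $u$ of a polytope $K\subseteq\mathbb B$ is a *$\sigma$-corner with direction $g\in\mathbb B$* if
$$\langle g,v-u\rangle\ge\sigma|v-u|^2\quad\text{for all }v\in K.\tag{4}$$
Every corner is a vertex of $K$.

**Lemma 3.2.** *Let $0<\sigma\le1/4$. For every $f\in\mathbb B$, some $\sigma$-corner $u$ satisfies $\langle f,u\rangle\le\min_{v\in K}\langle f,v\rangle+2\sigma$. Consequently, every point of $K$ is within distance $2\sigma$ of the convex hull of the $\sigma$-corners.*

*Proof.* Let $u$ minimize $\frac12\langle f,v\rangle-\sigma|v|^2$ over $K$. Expanding $|v|^2$ around $u$ gives (4) with $g=f/2-2\sigma u\in\mathbb B$. Minimality and $|u|\le1$ give the bound on $\langle f,u\rangle$. The last claim follows by separation. ∎

Given $\sigma\in(0,1/4]$ and $\zeta\in(0,1]$, put $\tau=\sigma\zeta^2/32$. Take a $\tau$-net $\mathcal G\subset\mathbb B$ with $|\mathcal G|\le(3/\tau)^D$, set $\theta=\tau/(25|\mathcal G|)$, and choose $n$ as in Lemma 3.1. The *tracker of a corner* is the tracker of the net point nearest to its direction. These choices depend on neither $T$ nor $A$.

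**Lemma 3.3.** *Suppose $T\ge(\sigma\zeta)^{-CD}(1+A)\Lambda$, with $C$ sufficiently large. Then $n\le\zeta T$, and there are random variables $\zeta_t\ge0$ with $\sum_{t>n}\mathbb E\zeta_t\le\zeta T$ such that, for every $t>n$:*

*(a) each $v_t(a)$ is within distance $\zeta_t$ of $\hat K_t$;*

*(b) for each $\sigma$-corner $u$ of $\hat K_t$, an action $a$ drawn from its tracker satisfies $\mathbb E_a|v_t(a)-u|\le\zeta_t$.*

*Proof.* The hypothesis implies $T\ge(1+A)\Lambda/\theta^4$, so $n\le3\theta^2T\le\zeta T$. Define
$$e_t=2\tau+\max_{g\in\mathcal G}\big[r_t(g)+|\hat h_t(g)-h_t(g)|\big],\qquad\zeta_t=e_t+\sqrt{2e_t/\sigma}.$$
Summing Lemma 3.1 over the net gives $\sum_{t>n}\mathbb E e_t\le4\tau T$. Jensen's inequality then gives $\sum_{t>n}\mathbb E\zeta_t\le\zeta T$.

The functions $h_t$ and $\hat h_t$ are 1-Lipschitz, so they differ by at most $e_t$ on $\mathbb B$. Thus $K_t$ and $\hat K_t$ are within Hausdorff distance $e_t$, which proves (a).

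For (b), let $g$ be the direction of $u$ and $g'$ the nearest net point. Choose $\tilde v(a)\in\hat K_t$ within $e_t$ of $v_t(a)$. By (4), $\langle g,u\rangle=\hat h_t(g)$ and
$$\sigma\,\mathbb E_a|\tilde v(a)-u|^2\le\mathbb E_a\langle g,\tilde v(a)\rangle-\hat h_t(g)\le e_t+2\tau+\mathbb E_a\langle g',v_t(a)\rangle-\hat h_t(g')\le2e_t .$$
Cauchy–Schwarz and the triangle inequality give (b). ∎

Part (b) converts a guarantee for one linear loss into knowledge of the whole expected feature vector in the current round.

### 3.5 Allocation Module

Fix an integer $m\ge2$. Let $\mathcal W_m$ consist of the averages of $m^2$ single assets, with repetitions allowed, so $|\mathcal W_m|\le M^{m^2}$. Sampling $m^2$ assets independently from $w$ shows that, for every $w$ and $\mu$, some $w'\in\mathcal W_m$ satisfies
$$\mathbb E_{x\sim\mu}|w'^\top x-w^\top x|\le1/m.\tag{5}$$

Round losses to the nearest point of $\Gamma=\{1/m,\dots,1\}$. An action is a tuple $a=(w^1,\dots,w^k)\in\mathcal W_m^k$. Its feature $\phi(a,x)$ is the indicator vector of its $k$ rounded losses in $\Gamma^k$. Set
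$$k=m^2,\qquad D=m^k,\qquad\sigma=m^{-5}D^{-1/2},\qquad\zeta=m^{-1}D^{-1/2}.$$

Each $u\in\hat K_t$ is the law of a vector $Y\in\Gamma^k$. Write $u^{(i)}$ for the law of $Y_i$ and $u^p$ for the law of $p^\top Y$. CORT minimizes $\rho(u^p)$ over $\sigma$-corners $u$ and probability vectors $p$. It draws $(w^1,\dots,w^k)$ from the tracker of $u$ and holds $w_t=\sum_ip_iw^i$.

**Lemma 3.4.** *Under the hypothesis of Lemma 3.3, let $t>n$ and let $\nu^*$ be the loss law of an optimal portfolio in round $t$. Some $\sigma$-corner $u$ of $\hat K_t$ satisfies*
$$W_1\Big(\frac1k\sum_iu^{(i)},\ \nu^*\Big)\le\frac5m+\sqrt D\,\zeta_t .$$

*Proof.* Let $K'\subset\mathbb R^m$ be the convex hull of the empirical rounded loss laws of the portfolios in $\mathcal W_m$, computed on the previous block. Every marginal of every point of $\hat K_t$ lies in $K'$.

*Step 1.* By (5), rounding and Lemma 3.3(a), $\nu^*$ is within $2/m+\sqrt D\zeta_t$ of $K'$ in $W_1$. By Lemma 3.2, it is therefore within $3/m+\sqrt D\zeta_t$ of a mixture of $m^{-2}$-corners of $K'$.

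*Step 2.* Sample $k$ corners independently from this mixture. At every point, the average of their distribution functions has standard deviation at most $1/m$. Hence there are $m^{-2}$-corners $\nu_1,\dots,\nu_k$ of $K'$, with directions $g_1,\dots,g_k$, whose average is within $4/m+\sqrt D\zeta_t$ of $\nu^*$.

*Step 3.* The linear functional $\ell(v)=\frac1k\sum_i\langle g_i,v^{(i)}\rangle$ has coefficients in $[-1,1]$, so its norm is at most $\sqrt D$. Each $\nu_i$ is a vertex of $K'$, and hence the empirical law of a portfolio. The tuple of these portfolios shows that $\min_{\hat K_t}\ell=\frac1k\sum_i\langle g_i,\nu_i\rangle$.

By Lemma 3.2, some $\sigma$-corner $u$ exceeds this minimum by at most $2\sigma\sqrt D$. Applying (4) in $K'$ gives
$$\frac1k\sum_i|u^{(i)}-\nu_i|^2\le2\sigma\sqrt D\,m^2=2m^{-3}.$$
Thus $\frac1k\sum_i\|u^{(i)}-\nu_i\|\le1/m$, and the lemma follows. ∎

## 4 Theoretical Analysis

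**Theorem 4.1 (Dichotomy).** *Let $\rho$ be a continuous nonconstant objective. There is $\varepsilon_0(\rho)>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0)$ and as $M\to\infty$,*
$$T_\rho(\varepsilon,M)=\begin{cases}\Theta(\ln M)&\text{if $\rho$ is randomization-proof},\\ \Theta(M\ln M)&\text{otherwise}.\end{cases}$$
*The constants depend only on $\rho$ and $\varepsilon$. In the first case, CORT has $R_T\le\varepsilon T$ in any market with anticipated drift $A$, provided that $T\ge C_{\rho,\varepsilon}(1+A)\ln M$.*

*Proof.* The lower bounds are Proposition 5.1. We prove the two upper bounds.

*Randomization-proof objectives.* Apply Definition 3.3 to the corner of Lemma 3.4, with a uniform index. It follows that the pair $(u,p)$ chosen by CORT satisfies
$$\rho(u^p)\le\rho(\nu^*)+\omega(5/m+\sqrt D\zeta_t).$$
If the tracker draws $a$, then $W_1(\mu_t^{w_t},u^p)\le1/m+\sqrt D\,|v_t(a)-u|$. Lemma 3.3 and the concavity of $\omega$ give
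$$R_T/T\le1/m+2\omega(6/m).$$
Choose $m$ so that the right side is at most $\varepsilon$. Since $\Lambda\le\ln2+m^4\ln M$, the hypothesis of Lemma 3.3 takes the stated form.

*Arbitrary objectives, with $A=0$.* Use the features of Section 3.5 with $k=1$, take $n=\lceil Cm^4\ln M\rceil$, and hold the $w\in\mathcal W_m$ that minimizes $\rho(\hat v_t(w))$. Let $I$ be the previous block. Hoeffding–Azuma, applied to the $m|\mathcal W_m|$ values of the distribution functions, gives
$$\mathbb E\max_{w\in\mathcal W_m}W_1\Big(\hat v_t(w),\frac1n\sum_{s\in I}\mu_s^w\Big)\le\frac2m,$$
where one term $1/m$ accounts for rounding.

Let $\pi_t$ be the image of $\mu_t$ under coordinatewise rounding to $\Gamma^M$. For all $w$,
$$W_1(\mu_s^w,\mu_t^w)\le2/m+\|\pi_s-\pi_t\|.$$
Let $H_t\in[0,M\ln m]$ be the expected entropy of $\pi_t$. Since $(\pi_t)$ is a martingale, Pinsker's inequality gives, for $s<t$,
$$2\,\mathbb E\|\pi_t-\pi_s\|^2\le\mathbb E\,\mathrm{KL}(\pi_t\,\|\,\pi_s)=H_s-H_t .$$
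Each decrement of $H$ belongs to at most $2n$ of the windows $[t-2n,t)$. Therefore the time average of $\max_{s\in I}\mathbb E\|\pi_t-\pi_s\|$ is at most $\sqrt{nM\ln m/T}$.

For $T\ge m^2nM\ln m$, the time average of $\mathbb E\max_wW_1(\hat v_t(w),\mu_t^w)$ is thus at most $5/m$. Together with (5),
$$R_T/T\le n/T+2\omega(5/m)+\omega(1/m).$$
This is at most $\varepsilon$ for a sufficiently large $m$ depending only on $\rho$ and $\varepsilon$. ∎

For risk-averse objectives the joint law of the tuple is not needed, which improves the constants.

**Theorem 4.2 (Explicit bounds).** *Let $0<\varepsilon<1$, and let the market have anticipated drift $A$. A version of CORT has $R_T\le\varepsilon T$ in each of the following cases.*

*(a) The objective is risk-averse and $L$-Lipschitz in $W_1$, with $L\ge1$, and*
$$T\ge(2L/\varepsilon)^{CL/\varepsilon}(1+A)\ln M.$$

*(b) The objective is $F(\mathrm{CVaR}_{\alpha_1},\dots,\mathrm{CVaR}_{\alpha_D})$, where $F:\mathbb R^D\to\mathbb R$ is nondecreasing and 1-Lipschitz in the maximum norm, all $\alpha_j\in[\alpha,1]$, and*
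$$T\ge\big(2D/(\alpha\varepsilon)\big)^{CD}(1+A)\ln M.$$

*Proof.* (a) Use the features of Section 3.5 with $k=1$ and $D=m=\lceil7L/\varepsilon\rceil$, and set $\sigma=\zeta=m^{-2}$. Choose the mixture $\sum_ip_iu_i$ of $\sigma$-corners with the least risk. Step 1 of Lemma 3.4 is valid for any $k$, so this risk is at most $\rho(\nu^*)+L(3/m+\sqrt m\,\zeta_t)$.

Draw $w^i$ from the tracker of $u_i$ and hold $\sum_ip_iw^i$. By risk aversion, its risk is at most $\rho(\sum_ip_i\mu_t^{w^i})$. By Lemma 3.3(b), the expected $W_1$ distance from this mixture to $\sum_ip_iu_i$ is at most $1/m+\sqrt m\,\zeta_t$. Summing over rounds gives $R_T/T\le7L/m\le\varepsilon$.

(b) Put $B=\sqrt D/\alpha$, $m=\lceil8/(\alpha\varepsilon)\rceil$ and $\sigma=\zeta=\varepsilon/(8B)$. Use the actions $(w,z)\in\mathcal W_m\times\Gamma^D$ and the features
$$\phi_j((w,z),x)=B^{-1}\big(z_j+\alpha_j^{-1}[w^\top x-z_j]_+\big).$$
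Choose the mixture of $\sigma$-corners that minimizes $F(B\sum_ip_iu_i)$. By (1) and (5), some action has $F(Bv_t(a))\le\rho(\nu^*)+2/(\alpha m)$. By Lemmas 3.2 and 3.3(a), the chosen value exceeds this by at most $B(2\sigma+\zeta_t)$.

Draw $a^i=(w^i,z^i)$ from the trackers and hold $\sum_ip_iw^i$. By (1) and convexity, its vector of CVaRs is coordinatewise at most $B\sum_ip_iv_t(a^i)$. Lemma 3.3(b) now gives
$$R_T/T\le\zeta+2/(\alpha m)+2B(\sigma+\zeta)\le\varepsilon .$$
In both parts, the stated bound on $T$ implies the hypothesis of Lemma 3.3. ∎

Three conclusions follow.

First, for a randomization-proof objective, unanticipated change does not alter the order of the burn-in in $M$. The proof of Proposition 5.1 shows that order $\ln M$ is already needed in stationary markets.

Second, the theorems measure the value of reading the news. For a randomization-proof objective, perfect news analysis gains at most $\varepsilon$ per round over CORT once the horizon exceeds $C_{\rho,\varepsilon}\ln M$. For every other objective, it can gain a constant per round over any return-based method for order $M\ln M$ rounds.

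Third, no path length or variation budget appears. Part (b) covers the CVaR problem of Liang et al. [2021], mean–CVaR objectives, and maxima of several shifted CVaRs of the kind used by Nakagawa et al. [2020].

## 5 Lower Bounds and Examples

We answer three questions with explicit markets. **Q1:** Are the two orders in Theorem 4.1 necessary? **Q2:** On which side do common objectives lie? **Q3:** Can the exponential constant in Theorem 4.2(a) be avoided?

### 5.1 Construction of the Markets

Each market has a hidden random state, which specifies a law of losses. News reveals parts of this state on a fixed schedule. We define $\mu_t$ as the conditional expectation of the hidden law given what has been revealed, and draw $x_t$ from $\mu_t$ with fresh randomness.

Given the revealed parts, the samples carry no information about the rest. Hence $(\mu_t)$ is a martingale for the filtration generated by the news and the past samples.

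### 5.2 Results and Analysis

**Result 1: Matching lower bounds (for Q1).**

**Proposition 5.1.** *For each continuous nonconstant objective $\rho$ there is $\gamma>0$ such that $T_\rho(\varepsilon,M)=\Omega_\rho(\ln M)$ for all $\varepsilon<\gamma$. If $\rho$ is not randomization-proof, the same statement holds with $\Omega_\rho(M\ln M)$.*

*Proof.* Suppose first that $\rho$ is not randomization-proof. Take $\xi$, $\iota$ and $\gamma>0$ with $\rho(\xi_\iota)\le\min_p\rho(p^\top\xi)-2\gamma$. Choose $q\in(0,1/4]$ with $\omega(3q)\le\gamma$. For large $M$, put
$$Q=\lfloor qM\rfloor\ge qM/2,\qquad n=\Big\lfloor\frac{\ln M}{2\ln(2/q)}\Big\rfloor,\qquad T=Qn .$$

The hidden state consists of uniformly chosen distinct assets $j_1,\dots,j_{2Q}$ and independent copies $\iota_1,\dots,\iota_{2Q}$ of $\iota$. Given this state, one common $\xi$ is drawn. Asset $j_e$ loses $\xi_{\iota_e}$, and all other assets lose $\xi_1$.

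There are $Q$ episodes of $n$ rounds. In episode $e$, the news has revealed $j_1,\dots,j_e$ and $\iota_1,\dots,\iota_{e-1}$. Asset $j_e$ therefore has risk $\rho(\xi_\iota)$ throughout that episode.

We first show that the investor cannot find $j_e$. Condition on all news and samples from earlier episodes. Then $j_e$ is uniform among the $M'=M-e+1\ge M/2$ remaining assets. A sample of the current episode can be generated as follows. Choose a uniform subset of these assets that has size $2Q-e+1$ and contains $j_e$. Then give its members independent copies of $\iota$, and draw $\xi$.

Dropping the requirement that the subset contain $j_e$ gives a reference law that does not depend on $j_e$. The density of each sample with respect to this law is at most $M'/(2Q-e+1)\le2/q$. Portfolio weights sum to one, so in every round of the episode
$$\mathbb E\,w_{t,j_e}\le(2/q)^n/M'\le2/\sqrt M\le q .$$

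Next, replace the losses of all assets other than $j_1,\dots,j_{e-1}$ by $\xi_1$. The loss of $w_t$ becomes $p^\top\xi$, where $p$ is determined by $w_t$ and the revealed news. Under $\mu_t$, each unrevealed asset differs from $\xi_1$ with probability at most $(2Q-e)/(M-e)\le2q$. The replacement therefore moves the loss law by at most $w_{t,j_e}+2q$ in $W_1$. By concavity of $\omega$,
$$\mathbb E\rho(\mu_t^{w_t})\ge\min_p\rho(p^\top\xi)-\omega(3q)\ge\rho(\xi_\iota)+\gamma .$$
Thus $R_T\ge\gamma T$, with $T$ of order $M\ln M$.

For a general nonconstant $\rho$, take $\xi_1,\xi_2$ with $\rho(\xi_2)\le\rho(\xi_1)-2\gamma$. Set $\iota\equiv2$ and run only the first episode, during which the market is stationary. The replaced loss is now exactly $\xi_1$, so the same calculation gives $R_n\ge\gamma n$. ∎

**Result 2: Classification of common objectives (for Q2).**

Law-invariant convex risk measures are risk-averse [Föllmer and Schied, 2016, Section 4.5]. All continuous ones therefore have logarithmic burn-in. They include CVaR, spectral risk measures, convex expectiles and entropic risk.

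The same holds for continuous nonconstant objectives that are quasi-concave under mixtures, since then $\rho(\xi_\iota)\ge\min_i\rho(\xi_i)$. This includes expected disutility of any continuous shape.

In contrast, consider the range value at risk of Cont et al. [2010],
$$\rho(X)=\frac1{\alpha-\beta}\int_\beta^\alpha F_X^{-1}(1-u)\,du,\qquad0<\beta<\alpha\le1 .$$
For $s\in(\beta,\alpha)$, let $\xi_1$ be the constant $y=(s-\beta)/(\alpha-\beta)$, and let $\xi_2$ be Bernoulli with mean $s$. Every portfolio of these two assets has risk $y$. The lottery that selects $\xi_2$ with probability $\beta/s$ has risk
$$y\cdot\min\Big\{1,\frac{1-\beta/s}{\alpha-\beta}\Big\},$$
which is less than $y$ when $s$ is close to $\beta$. Hence, at sufficiently small accuracy, trimming any positive part of the extreme tail from CVaR raises the burn-in from $\Theta(\ln M)$ to $\Theta(M\ln M)$.

**Result 3: The cost of high accuracy (for Q3).**

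**Theorem 5.2.** *Let $T=2^J$, with $J\ge1$ an integer, and let $M=2T$. There are a 2-Lipschitz law-invariant coherent risk measure, depending on $J$, and a news-driven market in which every method has $R_T\ge cT/J^{12}$.*

*Consequently, if $T_\rho(\varepsilon,M)\le f(\varepsilon)\ln M$ for all $M$ and all such risk measures, then $f(\varepsilon)\ge\exp(c\,\varepsilon^{-1/12})$ for small $\varepsilon$.*

*Proof.* *The risk measure.* Put $N=32J^5$ and $D=3N$. Let $q_u$ be the average of the quantile function of $X$ over $[(u-1)/D,u/D]$, and define
$$\rho(X)=\sum_{u=1}^D\frac{2u-1}{D^2}q_u+\frac1{2D^2}\sum_{i=1}^N|q_{3i-2}-2q_{3i-1}+q_{3i}| .$$
For every choice of signs in the second sum, the total coefficients of the $q_u$ are nonnegative, increasing, at most $2/D$, and sum to one. So $\rho$ is a maximum of 2-Lipschitz spectral risk measures, and is coherent.

*The news.* For each dyadic interval $S$ of $\{1,\dots,T\}$ with length less than $T$, draw a uniform vector $e_S\in\{\pm1\}^N$. It is revealed when round $\min S$ opens. For each round $s$, draw a fair bit $\beta_s$, revealed when that round opens. All these variables are independent.

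Partition $(s,T]$ into at most $J$ of these intervals, and let $V^s\in[-1,1]^N$ be the sum of their vectors divided by $J$. Its conditional mean $V_t^s$ in round $t$ retains only the revealed terms. In particular, $V_t^s=0$ for $t\le s$.

Let $G$ be the event that $|\langle e_S,e_{S'}\rangle|\le N/(2J^2)$ for all $S\ne S'$. Hoeffding's inequality gives
$$\mathbb P(G)\ge1-4T^2e^{-N/(8J^4)}\ge1/2.$$
Put $g_t=\sum_{S\ni t}e_S$, so that $\|g_t\|_\infty\le J$. For $s<t$, exactly one interval occurs in both $g_t$ and $V_t^s$, and there are at most $J^2$ other pairs. Hence on $G$,
$$\langle g_t,V_t^s\rangle\ge N/(2J)\qquad\text{for all }s<t.\tag{6}$$

*The assets.* Let $U$ be uniform on $\{1,\dots,D\}$, and let $\chi_u$ repeat the pattern $\frac12,-1,\frac12$. Given the hidden state, asset $(s,b)\in\{1,\dots,T\}\times\{0,1\}$ loses
$$\frac{U-1/2}{D}+\frac1{4D}\Big(\mathbf 1\{b\ne\beta_s\}+\chi_U\,(V^s)_{\lceil U/3\rceil}\Big).$$
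Every portfolio's loss lies in $[(U-1)/D,U/D]$, so $q_u$ is its conditional mean given $U=u$. Substitution gives
$$\rho(\mu_t^w)=\rho_0+\frac{y}{4D}+\frac{3\|v\|_1}{8D^3}.$$
Here $\rho_0$ is a constant, $v=\sum_{s,b}w_{s,b}V_t^s$, and $y=\sum_{s,b}w_{s,b}\,\mathbb P(b\ne\beta_s\mid\mathcal F_t)$.

*The regret.* Asset $(t,\beta_t)$ attains the minimum $\rho_0$. Its twin and all assets with $s>t$ contribute at least half their weight to $y$. On $G$, inequality (6) shows that $\|v\|_1$ is at least $N/(2J^2)$ times the total weight on assets with $s<t$. The regret of round $t$ is therefore at least
$$\frac{\mathbf 1_G\,\big(1-w_{t,(t,\beta_t)}\big)}{16D^2J^2}.$$
The bit $\beta_t$ is independent of $(w_t,\mathbf 1_G)$, so this has expectation at least $1/(64D^2J^2)\ge cJ^{-12}$.

For the last claim, take the largest $J$ with $cJ^{-12}>\varepsilon$. Then $f(\varepsilon)\ln(2^{J+1})>2^J$. ∎

## 6 Conclusions and Future Work

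For bounded returns whose law is a martingale, we have determined the dependence of the burn-in on the number of assets for every continuous nonconstant law-invariant objective, at small fixed accuracy. There are two possibilities, separated by a factor of $M$. The faster one occurs exactly when a lottery can never beat the best portfolio.

The results are statistical. CORT enumerates sparse portfolios, its constants are large, and transaction costs are not modeled. Open directions include efficient versions for a few CVaR levels, the exact power of $1/\varepsilon$ in the exponent between Theorems 4.2(a) and 5.2, and discontinuous objectives such as value at risk.
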